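# Sharp Depth Thresholds for Verifying Glitches in Decision Tree Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A glitch of a tree ensemble is a fall and rise of its score, or a rise and fall, as a single feature increases. Chandra et al. proved that detecting a glitch above a given magnitude is NP-complete for trees of depth 4. We determine the complexity at every depth. The problem is polynomial at depth 1, NP-complete but pseudo-polynomial at depth 2, and strongly NP-complete from depth 3 on. Already at depth 2, it is NP-hard to decide whether there is any glitch at all, and computing the largest magnitude is $\mathrm{FP}^{\mathrm{NP}}$-complete. We then prove an optimal hardness gap: at depth 5, it is NP-hard to tell a glitch-free ensemble from one whose score swings across a $1-\varepsilon$ fraction of its possible range and back. When the remaining features are binary, as in all these reductions, depth 5 is the exact threshold for this gap unless $\mathrm{NP}=\mathrm{RP}$. We show this with a semidefinite programming algorithm for depth 4.

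## 1 Introduction

Tree ensembles are used for decisions in medicine and finance, and there is good reason to audit them after training. Robustness and monotonicity, the usual specifications, compare the outputs at two inputs. Chandra et al. [2] proposed a specification on three inputs. A *glitch* consists of three points that differ in one feature, such that the middle output lies below both outer outputs or above both. Its *magnitude* is the smaller of the two jumps divided by the distance between the outer points.

The main theorem of [2] says that detecting a glitch of magnitude greater than $\alpha$ is NP-complete, even for trees of depth 4. It leaves smaller depths open. It also leaves open whether the largest magnitude can be approximated, and whether very large glitches are easier to detect.

We make three contributions. *First*, we lower the depth in the NP-completeness theorem from 4 to 2, and show that strong NP-completeness begins at depth 3. Both values are optimal unless $\mathrm P=\mathrm{NP}$. *Second*, we prove that at depth 2 the largest magnitude is $\mathrm{FP}^{\mathrm{NP}}$-complete to compute and NP-hard to approximate within any factor. *Third*, we study how large a glitch can be and still be hard to detect. For this we use *voting ensembles*, which consist of $k$ trees with leaves in $\{0,1\}$, so that no jump exceeds $k$. The table summarizes the results.

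| Depth | Glitch of magnitude $>\alpha$ | Voting ensembles: no glitch, versus a glitch with both jumps at least $\theta k$ |
|---|---|---|
| 1 | polynomial | polynomial |
| 2 | NP-complete, pseudo-polynomial | polynomial |
| 3 | strongly NP-complete | NP-hard for some $\theta>0$ |
| 4 | strongly NP-complete [2] | NP-hard for all $\theta<1/2$; randomized polynomial for $\theta=0.9999$ if the other features are binary |
| $\ge5$ | strongly NP-complete [2] | NP-hard for all $\theta<1$ |

### Related Work

The closest work is [2]. We use its definitions, and we use its device of a control feature that switches between three regions. We know of no later improvement of its complexity bounds.

Robustness verification for tree ensembles is NP-complete by work of Kantchelian et al. [6]. Mišić [9] showed that maximizing the output of an ensemble is NP-hard, by a reduction from vertex cover. Wang et al. [11] connected the $\ell_p$-robustness of *stumps*, which are trees of depth 1, to the knapsack problem and its dynamic program. Our depth-2 algorithm is also a knapsack dynamic program.

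Sensitivity verification asks whether a given set of features can change the predicted class. Ahmad et al. [1] proved it NP-hard at depth 3. Varshney et al. [10] reached depth 1 by trapping a subset sum between two inequalities, and we borrow this idea in Theorem 2. Their inequalities come from the decision threshold, which plays no part in the definition of a glitch. Ours come from the two jumps, and they need depth 2.

Our gap results use Håstad's theorems [5]. Our depth-4 algorithm uses the semidefinite rounding of Goemans and Williamson [4] and of Karloff and Zwick [7, 12]. The new ingredient there is a translation of each tree into at most eight short clauses.

## 2 Motivating Examples

In both examples a feature $r$ ranges over three intervals. We call the three outputs the *profile* of the ensemble at the remaining features $y$.

**Example I: Equal Jumps.** The reduction in [2] produces the profile $(\mathrm{sat}(y),0,\mathrm{sat}(y))$, where $\mathrm{sat}(y)$ counts the satisfied clauses of a 3-CNF formula. Such an ensemble always has a glitch, and a random $y$ is within a constant factor of optimal in expectation. So the reduction gives no hardness for the existence of a glitch.

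**Example II: Competing Jumps.** Let $S=3y_1+5y_2$ with $y\in\{0,1\}^2$. Trees of depth 2 can produce the profile $(S-4,\,0,\,6-S)$. Its four values are
$$(-4,0,6),\qquad(-1,0,3),\qquad(1,0,1),\qquad(4,0,-2).$$
Each jump is easy to maximize on its own, but the only glitch, $(1,0,1)$, maximizes neither. This competition is the source of hardness at depth 2.

## 3 Formalizing Glitches in Tree Ensembles

A *decision tree* over $m$ real features is a binary tree with tests $x_j<\eta$ at its internal nodes and values at its leaves. Thresholds and leaf values are rationals written in binary. The *depth* is the largest number of tests on a path. An *ensemble* $\mathcal M$ is a list of $k$ trees, and its output $f(x)$ is the sum of their outputs. A feature is *binary* if the ensemble compares it with only one threshold. We treat such a feature as a Boolean variable.

**Definition 1 (Glitch [2]).** Let $x^-,x,x^+\in\mathbb R^m$ agree outside coordinate $i$, with $x_i^-<x_i<x_i^+$. They form a *glitch in dimension $i$* if $f(x)$ is strictly below both $f(x^-)$ and $f(x^+)$ (a *canyon*), or strictly above both (a *hill*). The *height* of the glitch is
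$$\min\{|f(x^-)-f(x)|,\ |f(x^+)-f(x)|\},$$
and its *magnitude* is its height divided by $x_i^+-x_i^-$.

Let $\gamma(\mathcal M)$ be the supremum of the magnitudes of all glitches, with $\gamma(\mathcal M)=0$ if there are none.

## 4 Verifying Glitches in Ensembles of Bounded Depth

### 4.1 Problem Statement and Complexity Results

We study the three problems posed in [2].

**Problem 1 (TE_GLITCH($\alpha,i$)).**
*Input:* $\mathcal M$, a rational $\alpha>0$, and a dimension $i$.
*Output:* a glitch in dimension $i$ whose magnitude exceeds $\alpha$, if there is one.

**Problem 2 (TE_GLITCH($\alpha$)).**
*Input:* $\mathcal M$ and a rational $\alpha>0$.
*Output:* a glitch in any dimension whose magnitude exceeds $\alpha$, if there is one.

**Problem 3 (TE_GLITCH).**
*Input:* $\mathcal M$.
*Output:* $\gamma(\mathcal M)$.

Statements about NP refer to the decision versions of Problems 1 and 2. In [2], Problem 3 asks for a glitch of largest magnitude. We ask for the supremum because, as the next proof shows, no glitch attains it.

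We first separate the position of a glitch from its context. Let $\eta_1<\dots<\eta_K$ be the thresholds of feature $i$. They cut the line into *cells*
$$C_0=(-\infty,\eta_1),\quad C_1=[\eta_1,\eta_2),\quad\dots,\quad C_K=[\eta_K,\infty).$$
Write $f_e(y)$ for the output when $x_i\in C_e$ and the other features equal $y$. A *frame* is a tuple $F=(i,a,b,c,\sigma)$ with $0\le a<b<c\le K$ and $\sigma\in\{1,-1\}$. There are polynomially many frames. For each one, put
$$A(y)=\sigma\,(f_a(y)-f_b(y)),\qquad B(y)=\sigma\,(f_c(y)-f_b(y)),$$
$$H_F=\max_y\min\{A(y),B(y)\},\qquad w_F=\eta_c-\eta_{a+1}>0 .$$

**Proposition 1.**

(a) For $\alpha\ge0$, there is a glitch in dimension $i$ of magnitude $>\alpha$ iff $H_F>\alpha w_F$ for some frame $F$ of dimension $i$. Hence $\gamma(\mathcal M)=\max(\{0\}\cup\{H_F/w_F\}_F)$.

(b) If the trees have depth at most $d$, then $A$ and $B$ are sums with at most one term per leaf. Each term is plus or minus the leaf value, times the indicator of a conjunction of at most $d-1$ test outcomes on $y$.

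*Proof.* (a) Consecutive points of a glitch have different outputs, so the three points lie in cells $a<b<c$. Take $\sigma=1$ for a canyon and $\sigma=-1$ for a hill. The height is $\min\{A(y),B(y)\}\le H_F$, and $x_i^+-x_i^->w_F$. Thus the magnitude is less than $H_F/w_F$.

Conversely, let $y$ attain $H_F>0$, and let $\delta>0$ be at most the length of $C_a$. The points with context $y$ and $i$-th coordinates $\eta_{a+1}-\delta,\ \eta_b,\ \eta_c$ form a glitch of magnitude $H_F/(w_F+\delta)$. If $H_F>\alpha w_F$, this exceeds $\alpha$ for a suitable $\delta$ of polynomial bit length.

(b) Write $f$ as the sum, over all leaves, of the leaf value times the indicator of the path to the leaf. If the path does not test feature $i$, its term cancels in $f_a-f_b$. Otherwise the path has at most $d-1$ other tests. In that case the tests on feature $i$ contribute a constant factor in $\{-1,0,1\}$ to the difference. The same holds for $f_c-f_b$. ∎

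The upper bounds follow from this proposition.

**Theorem 1.** Let $W$ be the largest absolute value of a leaf.

(a) At depth 1, Problems 1–3 are solvable in polynomial time.

(b) At depth 2 with integer leaves, they are solvable in time polynomial in the input length and $W$.

(c) At depth 2 with rational leaves, every $H_F$ can be computed to within $\varepsilon W$ in time polynomial in the input length and $1/\varepsilon$.

(d) At any depth, Problems 1 and 2 are in NP, as shown in [2], and Problem 3 is in $\mathrm{FP}^{\mathrm{NP}}$.

*Proof.* By Proposition 1(a), it suffices to treat each frame separately.

(a) By Proposition 1(b), $A$ and $B$ are constants.

(b) By Proposition 1(b),
$$A(y)=A_0+\sum_{j\ne i}A_j(y_j),\qquad B(y)=B_0+\sum_{j\ne i}B_j(y_j),$$
where $A_j$ and $B_j$ are constant on each cell of feature $j$. There are at most $4k$ leaves, so every partial sum of $A$ is an integer in $[-4kW,4kW]$.

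Process the features one at a time. For each integer $z$ in this range, store the largest partial sum $D(z)$ of $B$ among the choices whose partial sum of $A$ equals $z$. Initially $D(A_0)=B_0$ and all other entries are $-\infty$. Feature $j$ updates the table by
$$D'(z)=\max_{\text{cells }C\text{ of feature }j}\big(D(z-A_j(C))+B_j(C)\big).$$
At the end, $H_F=\max_z\min\{z,D(z)\}$, and backtracking gives an optimal $y$.

(c) Assume $W>0$, and round every leaf to the nearest multiple of $\varepsilon W/k$. Each output changes by at most $\varepsilon W/2$, so $H_F$ changes by at most $\varepsilon W$. After rescaling, the leaves are integers of absolute value at most $k/\varepsilon+1$, and (b) applies.

(d) A frame and one cell for each other feature form a certificate. After clearing denominators, $H_F$ is an integer of polynomial bit length. Binary search with an NP oracle finds it. ∎

We now turn to hardness. All our constructions have one feature $r$ with thresholds $0$ and $1$, and binary features $y_j\in\{0,1\}$ tested by $y_j<1$. The *profile* of a tree or an ensemble is its triple of outputs on $r<0$, on $0\le r<1$, and on $r\ge1$.

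Only $r$ has three cells, so every glitch lies in dimension $r$, and Problems 1 and 2 coincide for $i=r$. Both frames have $w_F=1$. Hence $\gamma(\mathcal M)$ is the largest height of a glitch, or $0$ if there is none.

**Theorem 2.** For ensembles in which every tree has at most two internal nodes:

(a) it is NP-hard to distinguish $\gamma(\mathcal M)=1$ from the absence of any glitch;

(b) TE_GLITCH is $\mathrm{FP}^{\mathrm{NP}}$-hard under metric reductions, that is, polynomial-time reductions with one query.

*Proof.* Let $P(y)=p_0+\sum_jp_jy_j$ and $Q(y)=q_0+\sum_jq_jy_j$ be affine functions. The profiles $(p_jy_j,0,0)$ and $(0,0,q_jy_j)$ each need one test on $r$ and one on $y_j$. The profiles $(p_0,0,0)$ and $(0,0,q_0)$ need one test each. So trees with at most two internal nodes can produce the profile $(P(y),0,Q(y))$. This profile is a glitch iff $P(y)$ and $Q(y)$ are both positive or both negative.

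(a) We reduce from SUBSET SUM, which is NP-complete [3]. Given positive integers $s_1,\dots,s_n,t$, put $S(y)=\sum_js_jy_j$ and
$$P=S-t+1,\qquad Q=t+1-S .$$
Since $P+Q=2$, they are never both negative. They are integers, so both are positive iff $P=Q=1$, that is, iff $S(y)=t$. Thus $\gamma(\mathcal M)=1$ if the instance has a solution, and there is no glitch otherwise.

(b) In KNAPSACK we are given non-negative integer sizes $s_j$, profits $v_j$ and a capacity $t$. We must compute $\mathrm{OPT}=\max\{\sum_jv_jy_j: S(y)\le t\}$. Krentel [8] proved that every function in $\mathrm{FP}^{\mathrm{NP}}$ has a metric reduction to this problem. Put
$$P=1+\sum_jv_jy_j,\qquad Q=\Big(1+\sum_jv_j\Big)(t+1-S).$$
We always have $P>0$. If $S(y)>t$, then $Q\le0$ and there is no glitch at $y$. If $S(y)\le t$, then $Q\ge P$ and there is a glitch of height $P$. Hence $\gamma(\mathcal M)=1+\mathrm{OPT}$. ∎

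By Theorem 1(b), hardness at depth 2 needs leaves with many digits, unless $\mathrm P=\mathrm{NP}$. From depth 3 on, the values $0$ and $1$ suffice, and the hidden glitch can be large.

**Theorem 3.** There is a constant $\delta>0$ such that the following holds for every fixed $\varepsilon\in(0,1/2)$. Given a voting ensemble of $k$ trees in which all features except $r$ are binary, it is NP-hard to distinguish these two cases:

- *No:* the output is non-decreasing in $r$, and there is no glitch in any dimension.
- *Yes:* there is a glitch in dimension $r$ of height at least $\theta k$, and $\gamma(\mathcal M)\ge\theta k$.

This holds

(a) with $\theta=\delta$, for trees with at most three internal nodes;

(b) with $\theta=1/2-\varepsilon$, at depth 4;

(c) with $\theta=1-\varepsilon$, at depth 5.

*Proof.* For a profile $(f_0,f_1,f_2)$, let $A=f_0-f_1$ and $B=f_2-f_1$. In each construction $B\ge\max\{A,0\}$ for all $y$. Therefore we are in the No case if $A\le0$ for all $y$. Otherwise the largest height is $\max_yA(y)$. We write $\mathrm{sat}(y)$ for the number of constraints that $y$ satisfies, and we allow constraints to repeat.

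**Three internal nodes.** There are rational constants $0<\beta<\beta'\le1$ for which the following task is NP-hard [5]. Given $n$ clauses of at most two literals each, distinguish $\max_y\mathrm{sat}(y)\ge\beta'n$ from $\max_y\mathrm{sat}(y)\le\beta n$.

For each clause, take the tree that tests $r<0$ and then, on the true branch only, tests the clause. Its profile is $(1,0,0)$ if the clause holds and $(0,0,0)$ otherwise. Add $q=\lfloor\beta n\rfloor$ stumps with profile $(0,1,1)$ and $n$ stumps with profile $(0,0,1)$. Then
$$A=\mathrm{sat}(y)-q,\qquad B=n,\qquad k\le3n .$$
If $\max\mathrm{sat}\le\beta n$, then $A\le0$ for all $y$, by integrality. If $\max\mathrm{sat}\ge\beta'n$, then $\max A\ge(\beta'-\beta)n$. So we can take $\delta=(\beta'-\beta)/3$.

**Depth 4.** Fix a rational $\xi$ with $0<\xi\le\varepsilon/6$. Håstad [5] proved that the following task is NP-hard. Given $n$ linear equations modulo 2, each in three variables, distinguish $\max\mathrm{sat}\ge(1-\xi)n$ from $\max\mathrm{sat}\le(1/2+\xi)n$.

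For each equation, take the tree that tests its three variables and then tests $r<0$. Give it the profile $(1,0,0)$ if the equation holds and $(0,1,1)$ otherwise. Add $q=\lfloor2\xi n\rfloor$ stumps $(0,1,1)$ and $n$ stumps $(0,0,1)$. Then
$$A=2\,\mathrm{sat}(y)-n-q,\qquad B=n,\qquad k\le(2+2\xi)n .$$
If $\max\mathrm{sat}\le(1/2+\xi)n$, then the integer $2\,\mathrm{sat}(y)-n$ is at most $q$, so $A\le0$ for all $y$. If $\max\mathrm{sat}\ge(1-\xi)n$, then $\max A\ge(1-4\xi)n\ge(1/2-3\xi)k$.

**Depth 5.** Use the same equations. Each equation tree now tests its three variables and then both thresholds of $r$. Give it the profile $(1,0,1)$ if the equation holds and $(0,1,1)$ otherwise. Add only the $q$ stumps $(0,1,1)$. Then $A$ is as before, while
$$B=\mathrm{sat}(y)\ge\max\{A,0\},\qquad k\le(1+2\xi)n .$$
So either $A\le0$ for all $y$, or $\max A\ge(1-4\xi)n\ge(1-6\xi)k$. ∎

No glitch of a voting ensemble has height above $k$, so the gap in (c) is optimal up to $\varepsilon$. We can now state the classification.

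**Corollary 1.** Fix a depth bound $d$. The problems TE_GLITCH($\alpha,i$) and TE_GLITCH($\alpha$) are

- solvable in polynomial time if $d=1$;
- NP-complete, and solvable in pseudo-polynomial time for integer leaves, if $d=2$;
- strongly NP-complete if $d\ge3$, even with all leaves and thresholds in $\{0,1\}$.

Hardness holds for the fixed value $\alpha=1/2$. For every $d\ge2$, TE_GLITCH is $\mathrm{FP}^{\mathrm{NP}}$-complete, and it has no polynomial-time approximation within any multiplicative factor unless $\mathrm P=\mathrm{NP}$. The same classification holds if $d$ bounds the number of internal nodes per tree.

*Proof.* Theorem 1 gives the upper bounds. In Theorems 2(a) and 3(a), all heights are integers. So either there is no glitch or $\gamma(\mathcal M)\ge1>1/2$, and any multiplicative approximation would separate these cases. Theorem 2(b) gives $\mathrm{FP}^{\mathrm{NP}}$-hardness. These reductions use two and three internal nodes per tree, and depth never exceeds the number of internal nodes. This gives the last statement. ∎

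*Remark 1 (Changes of class).* The MILP encoding in [2] also requires the score to change sign at both jumps. NP-hardness at depth 2 and strong NP-hardness at depth 3 hold for this variant as well. In Theorems 2(a) and 3(a), the middle output is a constant $f_1$ and every glitch is a canyon, so it suffices to subtract $f_1+1/2$ from the score. Our upper bounds concern Definition 1.

### 4.2 Verification at Depth 4 via Semidefinite Encoding

We now show that Theorem 3(c) needs depth 5.

**Theorem 4.** There is a randomized polynomial-time algorithm with the following property. Its input is a voting ensemble of $k$ trees of depth at most 4, and a dimension $i$ such that all other features are binary. If dimension $i$ has a glitch of height at least $0.9999k$, then with probability at least $1/2$ the algorithm returns a glitch of height at least $k/250$.

A returned glitch can be checked. Hence Theorem 3(c) fails at depth 4, unless $\mathrm{NP}=\mathrm{RP}$.

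**The loss of a tree.** Fix a frame $(i,a,b,c,\sigma)$. Replacing every leaf value $v$ by $1-v$ if necessary, assume $\sigma=1$. Set the *targets* $\tau(a)=\tau(c)=1$ and $\tau(b)=0$. For a tree $T$, write $T(e,y)$ for its output on cell $e$ with context $y$, and put
$$\mathrm{loss}_T(y)=\big|\{e\in\{a,b,c\}:T(e,y)\ne\tau(e)\}\big|,\qquad L(y)=\sum_T\mathrm{loss}_T(y).$$
If all targets are met, then $A=B=k$. Each missed target lowers each of $A$ and $B$ by at most one. Thus
$$\min\{A(y),B(y)\}\ge k-L(y).\tag{1}$$

**From trees to clauses.** The next lemma bounds the loss by a small number of clauses.

**Lemma 1.** Let $T$ have depth at most 4, and suppose that $\mathrm{loss}_T$ vanishes somewhere. Then one can compute in polynomial time a list $\Phi_T$ of clauses over $y$, possibly with repetitions, such that:

1. if $\mathrm{loss}_T(y)=0$, then $y$ satisfies every clause of $\Phi_T$;
2. every $y$ violates at least $\mathrm{loss}_T(y)$ clauses of $\Phi_T$;
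3. $\Phi_T$ has at most eight clauses;
4. every clause has at most three literals, and at most four clauses have exactly three.

*Proof.* For a node $\nu$, let $S(\nu)\subseteq\{a,b,c\}$ be the set of cells consistent with the tests on feature $i$ above $\nu$. Simplify $T$ by bypassing every test whose outcome is already determined on these three cells. Afterwards no variable $y_j$ is tested twice on a path, and every test on feature $i$ splits $S(\nu)$ into two non-empty parts. Each $S(\nu)$ is a non-empty interval of the order $a<b<c$. Call an internal node an *$i$-node* or a *$y$-node* according to its test.

Call $\nu$ *live* if, for some $y$, the subtree at $\nu$ outputs $\tau(e)$ on $(e,y)$ for all $e\in S(\nu)$. Otherwise call it *dead*. The tree has at most 15 tests, so liveness can be checked by enumeration. The definition gives four facts:

- The root is live, by assumption.
- Both children of a live $i$-node are live.
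- At least one child of a live $y$-node is live.
- A live leaf has $|S(\nu)|=1$, since neighbouring cells among $a,b,c$ have different targets.

Call $\nu$ *terminal* if it is dead and all its proper ancestors are live. Its parent is then a $y$-node, and its sibling is live. Form the clause saying that $y$ disagrees with at least one $y$-test on the path to $\nu$. Put one copy of this clause into $\Phi_T$ for each $e\in S(\nu)$.

*Property 1.* If $y$ violates the clause of $\nu$, then $(e,y)$ reaches $\nu$ for every $e\in S(\nu)$. Since $\nu$ is dead, one of these inputs misses its target.

*Property 2.* If $T(e,y)\ne\tau(e)$, then the path of $(e,y)$ ends in a dead leaf. So it passes through a terminal $\nu$ with $e\in S(\nu)$, and $y$ violates the copy indexed by $(\nu,e)$. Different cells $e$ give different copies.

*Property 3.* Consider a live node whose ancestors are all live, with $|S|=s$ and a subtree of depth at most $h$. We derive a bound $n_s(h)$ on the number of clauses that arise in this subtree.

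A leaf gives no clauses and requires $s=1$. A $y$-node has one live child, and its other child is live or terminal. It therefore gives at most
$$n_s(h-1)+\max\{n_s(h-1),\,s\}$$
clauses. An $i$-node requires $s\ge2$ and has two live children, with sets of sizes $1$ and $s-1$. It gives at most
$$n_1(h-1)+n_{s-1}(h-1)$$
clauses. Each case can occur only if the live children it needs can exist. Induction on $h$ yields the following bounds, where a dash means that no such live node exists.

| | $h=0$ | $h=1$ | $h=2$ | $h=3$ | $h=4$ |
|---|---|---|---|---|---|
| $s=1$ | 0 | 1 | 2 | 4 | 8 |
| $s=2$ | – | 0 | 2 | 4 | 8 |
| $s=3$ | – | – | 1 | 4 | 8 |

The root has $s=3$ and $h=4$, so there are at most eight clauses.

*Property 4.* Let $\nu$ be terminal, and suppose first that $b\in S(\nu)$. Take a context $y$ witnessing that the sibling $\nu'$ is live. No variable is tested twice on a path, so we may assume that $y$ agrees with the path to $\nu'$. Let $\lambda$ be the leaf reached by $(b,y)$. Every $e\in S(\lambda)$ reaches $\lambda$ under $y$ and meets its target there. Hence $S(\lambda)=\{b\}$. Separating $b$ from both $a$ and $c$ takes two $i$-nodes, so the path to $\lambda$ has at most two $y$-nodes. The clause of $\nu$ therefore has at most two literals.

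Otherwise $S(\nu)$ is $\{a\}$ or $\{c\}$. The clause then has one copy. The path to $\nu$ contains an $i$-node, so the clause has at most three literals.

Suppose it has exactly three. Then the parent of $\nu$ is a $y$-node at depth 3, and the path has exactly one $i$-node $\mu$, at some depth $d_\mu\le2$. The path leaves $\mu$ through the unique child whose set is a singleton. The subtree of that child contains at most $2^{2-d_\mu}$ nodes at depth 3 of $T$, and each of them has at most one terminal child.

No such node $\mu$ lies below another, because each is the first $i$-node on its path. Kraft's inequality gives $\sum_\mu2^{-d_\mu}\le1$. So there are at most $\sum_\mu2^{2-d_\mu}\le4$ clauses with three literals. ∎

**The semidefinite program.** We recall the relaxation of Karloff and Zwick [7]. It has a unit vector $u_0$ for the constant *false*, and a unit vector $u_\ell$ for each literal, with $u_{\neg\ell}=-u_\ell$. Pad every clause to three literals with *false*. The program maximizes $\sum_Cz_C$ subject to
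$$z_C\le1,\qquad z_C\le1-\tfrac14\,(u_0+u_{\ell_1})\cdot(u_{\ell_2}+u_{\ell_3})$$
for each ordering $\ell_1,\ell_2,\ell_3$ of the literals of $C$. Its optimum is at least the largest number of simultaneously satisfiable clauses.

To round, choose a uniformly random hyperplane through the origin. Make a literal true iff the hyperplane separates its vector from $u_0$. We use two known bounds, which hold for every feasible solution:
$$\Pr[C\text{ is satisfied}]\ge\tfrac78\,z_C\quad\text{for every clause }C,\tag{2}$$
$$\Pr[C\text{ is satisfied}]\ge0.878\,z_C\quad\text{if }C\text{ has at most two literals.}\tag{3}$$

Bound (2) is the inequality of Karloff and Zwick [7], whose proof was completed by Zwick [12].

Bound (3) is due to Goemans and Williamson [4]. To see that it applies to this program, take $u_{\ell_3}=u_0$, and let $\phi_1,\phi_2,\phi_3$ be the pairwise angles between $u_0,u_{\ell_1},u_{\ell_2}$. Then $z_C\le\frac14\sum_j(1-\cos\phi_j)$, and the probability equals $\frac1{2\pi}\sum_j\phi_j$. Now apply their inequality $\phi/\pi\ge0.878\,(1-\cos\phi)/2$ for $\phi\in[0,\pi]$.

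Bound (2) alone would allow an expected loss of $8\cdot\frac18=1$ per tree, which makes (1) useless. Property 4 and bound (3) supply the slack we need.

*Proof of Theorem 4.* The algorithm tries every frame of dimension $i$. For each frame it joins the lists $\Phi_T$ of all trees to which Lemma 1 applies, solves the program, and rounds 200 times. It returns the highest glitch found.

Let $\varepsilon=10^{-4}$, and consider the frame and context $y^*$ of a glitch of height at least $(1-\varepsilon)k$. Each tree contributes an integer at most $1$ to $A(y^*)$. So at most $\varepsilon k$ trees contribute less than $1$, and the same holds for $B(y^*)$. Hence all but at most $2\varepsilon k$ trees have $\mathrm{loss}_T(y^*)=0$. This has two consequences:

- Lemma 1 fails to apply to at most $2\varepsilon k$ trees. Their total loss is at most $6\varepsilon k$ at every $y$.
- By Properties 1 and 3, $y^*$ violates at most $16\varepsilon k$ clauses. So an optimal solution of the program has $\sum_C(1-z_C)\le16\varepsilon k$.

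By (2) and (3), a clause with three literals is violated with probability at most $0.125+(1-z_C)$. A shorter clause is violated with probability at most $0.122+(1-z_C)$. Allow a total error of $0.0008k$ for solving and rounding to finite precision, which takes polynomial time. Properties 2–4 then give
$$\mathbb E\,L(y)\le(4\cdot0.125+4\cdot0.122)\,k+16\varepsilon k+6\varepsilon k+0.0008k=0.991k .$$

By Markov's inequality, $L(y)\le0.996k$ with probability at least $1-0.991/0.996>1/200$. In that event, (1) gives a glitch of height at least $0.004k=k/250$. All 200 rounds fail with probability at most $(1-1/200)^{200}<1/2$. ∎

## 5 Discussion

Glitch verification becomes NP-complete at depth 2 and strongly NP-complete at depth 3. At both depths the hardness already lies in deciding whether any glitch exists. At depth 5 it persists for glitches that cover almost the whole output range, and for ensembles whose other features are binary this depth is optimal unless $\mathrm{NP}=\mathrm{RP}$.

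Two questions remain. First, Theorem 4 assumes that the other features are binary, because hyperplane rounding need not respect the order between several thresholds of one feature. We do not know whether this assumption can be removed. Theorem 1 and Corollary 1 do not depend on it. Second, we have not determined the largest hard gap $\theta$ at depths 3 and 4. At depth 4 with the other features binary, its supremum lies between $1/2$ and $0.9999$, unless $\mathrm{NP}=\mathrm{RP}$.
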